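# Comparing Brooms and Stars in Tree-Flow Least Squares without Gaussian Maxima

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider least squares over the full cone of leaking flows on a rooted tree, with independent Gaussian noise of fixed variance and a fixed bound on the true root flow. Ferudun proved that a suitable $N$-vertex broom has worst-case normalized risk $O(\sqrt{\log N}/N)$, against $\Omega(\log N/N)$ for the star. We give a shorter proof of his theorem. For the upper bound, a deterministic shift of the noise lets us complete the square at each vertex separately. For the lower bound, we apply Cauchy–Schwarz to one flow built from likelihood ratios. The only Gaussian input is four moments of a single normal variable. The constants improve, and the star bound holds for every $N\ge2$.

## 1 The model and the two bounds

A *flow* on a rooted tree $T$ with $N$ vertices is an element of the closed convex cone

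$$C_T=\Big\{\mu\in[0,\infty)^N:\ \mu_v\ge\sum_{u\in\operatorname{ch}(v)}\mu_u\ \text{ for all } v\Big\},$$

where $\operatorname{ch}(v)$ is the set of children of $v$. Fix $V,\sigma>0$. The data are $Y=\mu+\sigma G$, with $G$ a standard Gaussian vector, and least squares returns the Euclidean projection $\Pi_{C_T}Y$. We study

$$\mathcal R_T(V,\sigma)=\sup_{\mu\in C_T,\ \mu_{\rm root}\le V}\ \frac1N\,\mathbb E\,\|\Pi_{C_T}Y-\mu\|^2 .$$

The bound $V$ enters only through the supremum; the estimator does not use it.

The model is due to Chatterjee and Lafferty [1]. Ferudun [2] showed that the star does not minimize this risk among large trees of a given size, addressing a question of Lafferty [3]. We reprove his theorem in the slightly stronger form below.

The broom $B(h,m)$ consists of a path of $h$ vertices starting at the root, called the trunk, and $m$ leaves joined to its last vertex. The star rooted at its hub is $S_N=B(1,N-1)$. We use natural logarithms and write $a_+=\max(a,0)$.

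**Theorem 1.** *For all integers $h,m\ge1$ and all $V,\sigma>0$,*

$$\frac{\sigma^2\log m}{2h+1}\ \le\ (h+m)\,\mathcal R_{B(h,m)}(V,\sigma)\ \le\ (h+1)(V^2+\sigma^2)+\frac{2\sigma^2\log m}{h}.\tag{1}$$

*If $N\ge3$, $h_N=\lceil\sqrt{\log N}\,\rceil$ and $B_N=B(h_N,N-h_N)$, then*

$$\mathcal R_{B_N}(V,\sigma)\le(3V^2+5\sigma^2)\frac{\sqrt{\log N}}{N}.\tag{2}$$

*For every $N\ge2$,*

$$\mathcal R_{S_N}(V,\sigma)\ge\frac{\sigma^2\log(N-1)}{3N}.\tag{3}$$

*Hence, with $V$ and $\sigma$ fixed,*

$$\lim_{N\to\infty}\frac{\mathcal R_{B_N}(V,\sigma)}{\mathcal R_{S_N}(V,\sigma)}=0.\tag{4}$$

This contains all four assertions of [2, Theorem 1]. There the right side of (1) is

$$(h+1)V^2+2\sigma^2h+\frac{4\sigma^2(\log m+1)}{h},$$

which is larger because $h+1\le2h$. The constant $5$ in (2) is $12$ there, the constant $3$ in (3) is $8$, and (3) is asserted only for large $N$.

## 2 Two elementary facts

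We need the first-order conditions for a projection and the effect of translating a normal density.

**Lemma 2.** *If $C$ is a closed convex cone and $p=\Pi_Cy$, then $\langle y,p\rangle=\|p\|^2$, and $\langle y,x\rangle\le\langle p,x\rangle$ for all $x\in C$.*

*Proof.* The function $t\mapsto\|y-p-tx\|^2$ has derivative $-2\langle y-p,x\rangle$ at $t=0$. This point minimizes it over $t\ge-1$ when $x=p$, and over $t\ge0$ when $x\in C$. $\square$

**Lemma 3.** *Let $g\sim N(0,1)$, $\tau\ge0$ and $L(t)=e^{\tau t-\tau^2/2}$. Then*

$$\mathbb E\,L(g)=1,\qquad \mathbb E\,[gL(g)]=\tau,\qquad \mathbb E\,L(g)^2=e^{\tau^2},\qquad \mathbb E\,(g-\tau)_+^2\le e^{-\tau^2/2}.$$

*Proof.* Since $L$ is the ratio of the $N(\tau,1)$ and $N(0,1)$ densities, $\mathbb E[f(g)L(g)]=\mathbb Ef(g+\tau)$. The three equalities follow by taking $f(t)=1$, $t$ and $L(t)$, as $L(t+\tau)=e^{\tau^2}L(t)$. Taking $f(t)=(t-\tau)^2$ gives $\mathbb E[(g-\tau)^2L(g)]=1$. The inequality follows because $L(t)\ge e^{\tau^2/2}$ for $t\ge\tau$. $\square$

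A cone is invariant under dilation, so $\mathcal R_T(V,\sigma)=\sigma^2\mathcal R_T(V/\sigma,1)$. We therefore take $\sigma=1$ in the next two sections. In both, $p$ is the projection of $Y$ onto $C_{B(h,m)}$.

## 3 The upper bound by a shift

Put $\tau=\sqrt{2\log m}$, and let $w$ be the vector equal to $\tau/h$ on the trunk and $-\tau$ on the leaves. Each trunk value of the flow $p$ is at least the sum of its leaf values, so $\langle w,p\rangle\ge0$. Lemma 2 gives $\langle\mu,p\rangle=\|p\|^2-\langle G,p\rangle$. Hence

$$\begin{aligned}\|p-\mu\|^2&=\|\mu\|^2+2\langle G,p\rangle-\|p\|^2\\ &\le\|\mu\|^2+\sum_v\big[2(G_v+w_v)p_v-p_v^2\big]\ \le\ \|\mu\|^2+\sum_v(G_v+w_v)_+^2,\end{aligned}\tag{5}$$

where the last step is $2at-t^2\le a_+^2$ for $t\ge0$.

On each of the $h+1$ levels of the broom, the values of $\mu$ are nonnegative and sum to at most $V$. Thus $\|\mu\|^2\le(h+1)V^2$. In the last sum of (5), each of the $h$ trunk terms has mean at most $1+\tau^2/h^2$. Each of the $m$ leaf terms has mean at most $e^{-\tau^2/2}=1/m$, by Lemma 3. Therefore

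$$\mathbb E\|p-\mu\|^2\le(h+1)V^2+h+\frac{2\log m}{h}+1,$$

which is the upper bound in (1).

For (2), let $N\ge3$ and $r=\sqrt{\log N}$. Then $1\le r\le N-1$, so $1\le h_N\le N-1$ and $B_N$ is defined. Now use $h_N+1\le r+2\le3r$ and $\log(N-h_N)/h_N\le r$ in (1).

## 4 The lower bound by a likelihood-ratio flow

Take the signal $\mu=0$, so that $Y=G$, and now put $\tau=\sqrt{\log m}$. Define a random flow $x$ by assigning

$$x_j=\frac{L(G_j)}{m}\ \text{ to each leaf } j,\qquad s=\sum_{j\text{ leaf}}x_j\ \text{ to each trunk vertex}.$$

The trunk noise is centered and independent of $s$, and the leaf values are independent of one another. Lemma 3 therefore gives

$$\mathbb E\langle G,x\rangle=\tau,\qquad \mathbb E\sum_{j\text{ leaf}}x_j^2=\frac{e^{\tau^2}}{m}=1,\qquad \mathbb E\,s^2=1+\frac{m(m-1)}{m^2}\le2 .$$

In particular $\mathbb E\|x\|^2\le2h+1$. By Lemma 2 and the Cauchy–Schwarz inequality,

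$$\sqrt{\log m}=\mathbb E\langle G,x\rangle\le\mathbb E\langle p,x\rangle\le\sqrt{(2h+1)\,\mathbb E\|p\|^2}.$$

The loss at $\mu=0$ is $\|p\|^2$, so squaring proves the lower bound in (1). The case $h=1$, $m=N-1$ is (3), and dividing (2) by (3) gives (4). Theorem 1 is proved.

## 5 Scope, related work, and attribution

The closest work is [2], which contains the only earlier proof of the comparison known to us. That proof passes from the risk to the statistical dimension of the cone, then to a supremum over unit flows, and then to the largest leaf noise. It bounds this maximum from above by a Chernoff bound, a union bound and an integration of the tail. It bounds the maximum from below by a separate tail estimate and a limiting argument. None of these steps is needed here, and the single change of variables in Lemma 3 serves both directions. We keep from [2] the choice of $B_N$, the expansion in the first line of (5), and the bound on $\|\mu\|^2$.

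Chatterjee and Lafferty [1, Theorem 2.3] already state a risk lower bound of order $\sigma^2\log(N/h)/(hN)$ for trees of height $h$. Its constant is unspecified, and its proof relies on the expected maximum of normal variables. Section 4 thus contributes a short argument and an explicit constant, rather than a new rate. Testing the projection against a random flow is also not new: see the treatment of parallel arms in [2, Section 5], which follows [1, Section 3.10] and uses indicator weights.

Both of our devices are standard elsewhere. The vector $-w$ lies in the polar cone. Bounding the Gaussian size of a cone through its polar, with a deterministic threshold, is familiar from sparse recovery [4, 5]. Replacing a maximum by a fixed level plus the excesses over it goes back at least to Lai and Robbins [6]. The trunk value $s$ is the likelihood ratio for detecting one shifted coordinate at a uniformly random position. Its second moment is a classical calculation in detection theory; see [7, Proposition 3.2 and Section 4.1] and the work of Ingster and of Arias-Castro, Candès, Helgason and Zeitouni cited there. Here the summands of that likelihood ratio serve as the leaf values of a flow. No result from these sources is assumed in Sections 2–4.

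Since (1) is two-sided, it also shows that, for fixed $V$ and $\sigma$, the risk on $B_N$ has exact order $\sqrt{\log N}/N$ and the ratio in (4) has exact order $1/\sqrt{\log N}$. All statements concern projection onto the full cone. We make no claim about which tree is easiest. Minimax risk and least squares with a known root value are different questions, treated by Wang [8].

## References

[1] S. Chatterjee and J. Lafferty, *Denoising flows on trees*, IEEE Trans. Inform. Theory **64**(3) (2018), 1767–1783. Numbering follows arXiv:1602.08048.

[2] A. Ferudun, *Brooms can be easier than stars in tree-flow least squares*, preprint, 21 October 2026.

[3] J. Lafferty, joint work with M. Xu and S. Chatterjee, *Shape constrained estimation in low and high dimensions*, Oberwolfach Reports **13**(1) (2016), report 16/2016, 765–767.

[4] V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky, *The convex geometry of linear inverse problems*, Found. Comput. Math. **12** (2012), 805–849.

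[5] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, *Living on the edge: phase transitions in convex programs with random data*, Inf. Inference **3**(3) (2014), 224–294.

[6] T. L. Lai and H. Robbins, *Maximally dependent random variables*, Proc. Natl. Acad. Sci. USA **73**(2) (1976), 286–288.

[7] L. Addario-Berry, N. Broutin, L. Devroye and G. Lugosi, *On combinatorial testing problems*, Ann. Statist. **38**(5) (2010), 3063–3092.

[8] S. Wang, *The minimax rate of denoising flows on trees*, arXiv:2609.14091, September 2026.
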